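# Finite entropy and the Law of Iterated Logarithm in stochastic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider sample approximations of two-stage stochastic programs with an integrable random right hand side, a compact feasible set and second-order growth. For linear recourse, the distance from the sample solutions to the optimal set is known to be $O((\log\log n/n)^{1/2})$ almost surely, whatever the distribution. We ask what remains of this law when the dual polytope is replaced by an arbitrary convex compact set. It is shown that the law persists, with an explicit and best possible constant, if the right hand side has a density $p$ with $\int p\log^+p<\infty$. The factor $\log^+p$ cannot be replaced by any nondecreasing function of smaller order, even with three recourse constraints. We also find the optimal rates when $\int p(\log^+p)^\beta<\infty$, $0\leqslant\beta<1$. The counterexamples necessarily have nonconvex feasible sets, since for a convex feasible set the law is shown to need no density.

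*Keywords:* Stochastic programming with recourse; Conic recourse; Nonunique optimal solutions; Law of Iterated Logarithm; Differential entropy

## 1. Introduction

This paper is concerned with the almost sure rate at which optimal solutions $\hat x_n$ of sample approximations of a stochastic program approach the true optimal set $M$. For linear recourse with a random right hand side $h$, Shapiro [12] derived the rate $O((\log\log n/n)^{1/2})$ from a second-order growth condition. As in [12], we call this upper bound the Law of Iterated Logarithm (LIL). His result does not require a convex feasible set, a unique solution or any regularity of the distribution. Its proof counts sample points in translates of the finitely many normal cones of the dual polytope $\Gamma$. A linear independence condition imposed on these cones can be removed by the estimates of Römisch and Schultz [11].

We ask whether the finiteness of this family of cones is essential and, if so, what can take its place. Thus $\Gamma$ will be any convex compact set, as happens when the second stage is a conic program. The answer is that polyhedrality can be traded for finite differential entropy. Suppose that the feasible set is compact, that the growth condition holds with constant $\alpha$, and that $h$ has finite mean and a density $p$ with $\int p\log^+p<\infty$. We prove (Theorem 2.1) that with probability one

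$$\limsup_{n\to\infty}\,(2n/\log\log n)^{1/2}\operatorname{dist}(\hat x_n,M)\leqslant\alpha^{-1}\operatorname{diam}(A^{\mathrm T}\Gamma),\tag{1.1}$$

where $A$ is the technology matrix. Conversely, for every nondecreasing function $\varphi(u)=o(u)$ there is a program with $\int p\,\varphi(\log^+p)<\infty$, satisfying the other assumptions, for which the left hand side of (1.1) is infinite (Theorem 3.1). Entropy appears for the following reason. The sampling error splits over about $\log\log n$ scales, and the entropy bounds the sum of the squares of their contributions.

Several earlier results are related. For a unique solution, the rate $n^{-1/2}$ in probability is classical for Lipschitz integrands [16, Section 5.8]. Almost sure rates are studied in [1], where the LIL for solutions is obtained under uniqueness and smoothness assumptions, and in [9] under conditions of Vapnik–Chervonenkis (VC) type. Tian and Royset [14] showed that subdifferentials of random convex functions need not satisfy a uniform law of large numbers, and they give sufficient conditions for such laws in [15]. Their counterexamples concern the error in the gradients, which is only an upper bound for the error in the solutions. The distinction matters here: under finite entropy the upper bounds of [12] can violate the LIL although the solutions obey it.

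To delimit the counterexamples we also prove (1.1), without any density, when the feasible set is convex, when $\Gamma$ is semialgebraic, or when $h$ has at most two components (Theorem 2.2). The first case adapts an idea of Carmon, Livni and Yehudayoff [4]. The other two use standard VC theory.

We use the following notation. The Euclidean norm and the associated operator norm are denoted by $\|\cdot\|$, the scalar product by $x\cdot y$, and the coordinate vectors by $e_i$. We put $a^+=\max\{a,0\}$ and $a^-=(-a)^+$. For a convex function $G$, $\partial G(t)$ is its subdifferential and $G'(t;v)$ its directional derivative. The integral of a function $\phi$ with respect to a measure $P$ is written $P\phi$. The letter $C$ stands for positive constants which may depend on the program, but not on the sample size, and may change from line to line.

## 2. Truncated variational principle and convergence of optimal solutions

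Let $\Gamma\subset\mathbb R^s$ be nonempty, convex and compact, let $A$ be an $s\times m$ matrix, and put

$$G(t)=\max_{\gamma\in\Gamma}\gamma\cdot t,\qquad g(x,h)=c\cdot x+G(h-Ax),\qquad \Delta=\operatorname{diam}(A^{\mathrm T}\Gamma).$$

Every such $G$ has the form $\inf\{q\cdot y: Wy=t,\ y\in\mathcal K\}$ with a closed convex cone $\mathcal K$, for instance the epigraph of $G$. Complete linear recourse corresponds to a polytope $\Gamma$.

Throughout the paper $S\subset\mathbb R^m$ is a nonempty compact set and $P$ is a probability measure on $\mathbb R^s$ with finite mean. Let $P_n$ be the empirical measure of the first $n$ terms of an independent sample $h^1,h^2,\dots$ from $P$, and let

$$f(x)=Pg(x,\cdot),\qquad\psi_n(x)=P_ng(x,\cdot),\qquad\delta_n=\psi_n-f .$$

We denote by $M$ the set of minimizers of $f$ over $S$ and by $\hat x_n$ a minimizer of $\psi_n$ over $S$. All almost sure statements hold simultaneously for all choices of the $\hat x_n$.

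**Assumption A** (Second-order growth)**.** For some $\alpha>0$ and some neighborhood $V$ of $M$,

$$f(x)\geqslant\min_Sf+\alpha\operatorname{dist}(x,M)^2,\qquad x\in S\cap V.$$

The functions $g(\cdot,h)$ have a common Lipschitz constant, so $\psi_n\to f$ uniformly on $S$ with probability one. Hence $\hat x_n\in V$ for all large $n$. For $x\ne y$ put

$$\phi_{x,y}(h)=\frac{G(h-Ax)-G(h-Ay)}{\|x-y\|}.$$

Let $u=(x-y)/\|x-y\|$ and $\chi_\tau=A(y+\tau(x-y))$. For any selection $\gamma(t)\in\partial G(t)\subset\Gamma$ we have

$$\phi_{x,y}(h)=-\int_0^1Au\cdot\gamma(h-\chi_\tau)\,\mathrm d\tau .\tag{2.1}$$

Thus the functions $\phi_{x,y}$ are uniformly bounded, and each takes its values in an interval of length $\Delta$. We may suppose that $\Delta>0$, since otherwise $\delta_n$ is constant.

The variational principle of [12] bounds $\alpha\operatorname{dist}(\hat x_n,M)$ by the supremum $k(\delta_n)$ of $|(P_n-P)\phi_{x,y}|$ over $x\in S\cap V$, $y\in M$, $x\neq y$. We discard the pairs which are too close to matter. Define, with $\sup\emptyset=0$,

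$$k_N(\delta_n)=\sup\{|(P_n-P)\phi_{x,y}|:\ x,y\in S,\ \|x-y\|\geqslant1/N\},\qquad J_n=n^{1/2}\,\mathbb E\,k_n(\delta_n).$$

If $\hat x_n\in V$ and $y$ is a nearest point of $M$, then assumption A gives

$$\alpha\|\hat x_n-y\|^2\leqslant f(\hat x_n)-f(y)\leqslant\delta_n(y)-\delta_n(\hat x_n).$$

Therefore, for every $N$,

$$\operatorname{dist}(\hat x_n,M)\leqslant\max\{1/N,\ \alpha^{-1}k_N(\delta_n)\}.\tag{2.2}$$

The usual blocking argument (cf. [8, Chapter 8]) reduces the problem to an estimate of $J_n$.

**Proposition 2.1.** *Suppose that assumption A holds. Let $a_n$ be positive and nondecreasing for large $n$, with $a_{2n}/a_n\to1$. Then with probability one*

$$\limsup_{n\to\infty}\frac{\alpha n^{1/2}\operatorname{dist}(\hat x_n,M)}{a_n}\leqslant\limsup_{n\to\infty}\frac{J_n+\Delta(\frac12\log\log n)^{1/2}}{a_n}.$$

**Proof.** For fixed $N$ the sequence $Z_n=nk_N(\delta_n)$ is a submartingale. Changing one observation changes $Z_N$ by at most $\Delta$. The bounded differences inequality [2, Section 6.1] therefore gives

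$$\mathbb E\exp\{\theta(Z_N-\mathbb EZ_N)\}\leqslant\exp(\theta^2N\Delta^2/8),\qquad\theta>0.$$

By Doob's maximal inequality,

$$\Pr\Big\{\max_{n\leqslant N}Z_n\geqslant N^{1/2}J_N+t\Big\}\leqslant\exp\{-2t^2/(N\Delta^2)\}.$$

Fix $\lambda\in(1,2)$. For $t=\Delta(\frac\lambda2N\log\log N)^{1/2}$ the right hand side equals $(\log N)^{-\lambda}$, which is summable along the sequence $N=\lceil\lambda^j\rceil$. Given $n$, let $N$ be the first term of this sequence with $N\geqslant n$. By the Borel–Cantelli lemma and (2.2), almost surely for large $n$,

$$\alpha n^{1/2}\operatorname{dist}(\hat x_n,M)\leqslant\alpha n^{-1/2}+(N/n)^{1/2}\big[J_N+\Delta(\tfrac\lambda2\log\log N)^{1/2}\big].$$

Here $\limsup N/n\leqslant\lambda$ and $a_N/a_n\to1$. It remains to let $\lambda\downarrow1$ along a sequence. □

In place of the normal cones we use the fact that the gradient of a convex function has small oscillation on average. Estimates of this kind appear in [3]; we give a direct proof of the version needed. Put $w(h)=(1+\|h\|^2)^{-s-1}$. For $0<\eta\leqslant1$ and $r=2s^{1/2}\eta$ define

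$$\omega_\eta(t)=\eta^{-1}\sum_{i=1}^s\,[G(t+re_i)+G(t-re_i)-2G(t)].$$

**Lemma 2.1.** *If $\|t'-t\|\leqslant\eta$, $\gamma\in\partial G(t)$ and $\gamma'\in\partial G(t')$, then $\|\gamma'-\gamma\|\leqslant\omega_\eta(t)$. Moreover, uniformly for $\chi$ in a bounded set,*

$$\int\omega_\eta(h-\chi)\,w(h)\,\mathrm dh\leqslant C\eta .$$

**Proof.** The function $D(v)=G(t+v)-G(t)-\gamma\cdot v$ is convex and nonnegative, and its values at the points $\pm re_i$ add up to $\eta\omega_\eta(t)$. Hence $D\leqslant\eta\omega_\eta(t)$ on the convex hull of these points, which contains the ball of radius $2\eta$. The vector $\gamma'-\gamma$ is a subgradient of $D$ at $t'-t$. A step of length $\eta$ in its direction stays in that ball and increases $D$ by at least $\eta\|\gamma'-\gamma\|$. This proves the first assertion.

For the second, change variables so that the second differences act on $w$. They are then bounded in absolute value by $Cr^2w(h)$, while $|G(h-\chi)|\leqslant C(1+\|h\|)$. □

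If $P$ has a density $p$, define

$$\Lambda(h)=\log^+\frac{p(h)}{w(h)},\qquad\pi_\ell=P\{\Lambda>2^{\ell-1}\},\quad\ell=0,1,\dots$$

If it has none, put $\pi_\ell=1$.

**Proposition 2.2.** *For $n\geqslant2$ let $K=K(n)$ be the least integer with $2^K\geqslant2\log n$. Then*

$$J_n\leqslant C\Big(1+\sum_{\ell=0}^{K}(2^\ell\pi_\ell)^{1/2}\Big).\tag{2.3}$$

**Proof.** Identify a pair $x,y\in S$ with $\|x-y\|\geqslant1/n$ with the point $\vartheta=(x,y,u)\in\mathbb R^{3m}$, and write $\phi_\vartheta=\phi_{x,y}$. These points form a set $\Theta_n$ which is bounded uniformly in $n$. Let $\eta_\ell=\exp(-2^\ell)$ and $a=\max\{1,\|A\|\}$. Choose $(\eta_\ell/a)$-nets $\mathcal N_\ell\subset\Theta_n$ with at most $\exp(C2^\ell)$ elements.

Suppose that $\|\vartheta-\vartheta'\|\leqslant\eta_\ell/a$. By (2.1) and Lemma 2.1,

$$|\phi_\vartheta(h)-\phi_{\vartheta'}(h)|\leqslant C\eta_\ell+C\int_0^1\min\{1,\omega_{\eta_\ell}(h-\chi_\tau)\}\,\mathrm d\tau .$$

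Outside a set of probability $\pi_\ell$ we have $p\leqslant\eta_\ell^{-1/2}w$. By Lemma 2.1 the integrand therefore has expectation at most $\pi_\ell+C\eta_\ell^{1/2}$. This bound is trivial if there is no density. Since the functions $\phi_\vartheta$ are uniformly bounded,

$$P(\phi_\vartheta-\phi_{\vartheta'})^2\leqslant C(\pi_\ell+\eta_\ell^{1/2}).\tag{2.4}$$

We use the following consequence of Bernstein's inequality [16, Lemma 19.33]. If $\mathcal F$ is a finite class of functions with $|\phi|\leqslant b$ and $P\phi^2\leqslant v$, then

$$n^{1/2}\,\mathbb E\max_{\phi\in\mathcal F}|(P_n-P)\phi|\leqslant C\big[(v\log(1+|\mathcal F|))^{1/2}+bn^{-1/2}\log(1+|\mathcal F|)\big].\tag{2.5}$$

Assign to every point of $\mathcal N_{\ell+1}$ a parent in $\mathcal N_\ell$ within distance $\eta_\ell/a$. Given $\vartheta\in\Theta_n$, take $\vartheta_K\in\mathcal N_K$ within distance $\eta_K/a$, and let $\vartheta_{K-1},\dots,\vartheta_0$ be its successive ancestors. Then

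$$\phi_\vartheta=\phi_{\vartheta_0}+\sum_{\ell<K}(\phi_{\vartheta_{\ell+1}}-\phi_{\vartheta_\ell})+(\phi_\vartheta-\phi_{\vartheta_K}).$$

The first term ranges over a bounded number of functions and contributes at most $C$ to $J_n$. The $\ell$th difference ranges over at most $|\mathcal N_{\ell+1}|$ functions. By (2.4) and (2.5) it contributes at most

$$C\big[(2^\ell\pi_\ell)^{1/2}+2^{\ell/2}\eta_\ell^{1/4}+2^\ell n^{-1/2}\big].$$

The last two summands have bounded sums over $\ell<K$, because $2^K\leqslant4\log n$.

Finally, the numerator and denominator of $\phi_{x,y}$ are Lipschitz in $(x,y)$, uniformly in $h$. Their ratio is bounded and the denominator is at least $1/n$. Hence $|\phi_\vartheta-\phi_{\vartheta_K}|\leqslant Cn\eta_K\leqslant C/n$, and (2.3) follows. □

The two propositions lead to the following result.

**Theorem 2.1.** *Let $\Gamma$ be any nonempty convex compact set, let $S$ be compact, let $P$ have finite mean, and suppose that assumption A holds. Then the following statements hold with probability one.*

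(i) *If $P$ has a density $p$ with $\int p\log^+p<\infty$, then*

$$\limsup_{n\to\infty}\,(2n/\log\log n)^{1/2}\operatorname{dist}(\hat x_n,M)\leqslant\Delta/\alpha .\tag{2.6}$$

(ii) *If $P$ has a density $p$ with $\int p(\log^+p)^\beta<\infty$, where $0\leqslant\beta<1$, then*

$$\operatorname{dist}(\hat x_n,M)=o\big(n^{-1/2}(\log n)^{(1-\beta)/2}\big).$$

(iii) *Without further assumptions, $\operatorname{dist}(\hat x_n,M)=O((\log n/n)^{1/2})$.*

**Proof.** We have $\Lambda(h)\leqslant\log^+p(h)+(s+1)\log(1+\|h\|^2)$. Hence, for $0<\beta\leqslant1$, finiteness of $\int p(\log^+p)^\beta$ implies

$$\sum_\ell2^{\beta\ell}\pi_\ell\leqslant C\,P\Lambda^\beta<\infty .\tag{2.7}$$

In case (i), the Cauchy–Schwarz inequality gives, for every fixed $\ell_0$,

$$\sum_{\ell=\ell_0}^K(2^\ell\pi_\ell)^{1/2}\leqslant(K+1)^{1/2}\Big(\sum_{\ell\geqslant\ell_0}2^\ell\pi_\ell\Big)^{1/2}.$$

The last factor tends to zero as $\ell_0\to\infty$, and $K=O(\log\log n)$. Thus $J_n=o((\log\log n)^{1/2})$, and Proposition 2.1 with $a_n=(\frac12\log\log n)^{1/2}$ yields (2.6).

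In case (ii) we have $\pi_\ell=o(2^{-\beta\ell})$. This follows from (2.7) if $\beta>0$, and from the finiteness of $\Lambda$ if $\beta=0$. Hence $J_n=o((\log n)^{(1-\beta)/2})$. In case (iii) the bound $\pi_\ell\leqslant1$ gives $J_n=O((\log n)^{1/2})$. Proposition 2.1 completes the proof in both cases. □

Note that, since $P$ has finite mean, the condition in (i) is equivalent to finiteness of the differential entropy $-\int p\log p$. The next theorem lists situations in which no density is needed.

**Theorem 2.2.** *Let $S$ be compact, let $P$ have finite mean, and suppose that assumption A holds. Then (2.6) holds with probability one in each of the following cases:* (i) *$S$ is convex;* (ii) *$\Gamma$ is semialgebraic, for example a polytope;* (iii) *$s\leqslant2$.*

**Proof.** (i) As in [4], we split $g$ into an affine part and a nonnegative remainder, and estimate the remainder only from below. Fix $x^*\in M$. By the optimality condition and the interchange of subdifferentiation and expectation [10], there is a measurable $\zeta(h)\in\partial_xg(x^*,h)\subset c-A^{\mathrm T}\Gamma$ such that $P\zeta\cdot(x-x^*)\geqslant0$ on $S$. The function

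$$D(x,h)=g(x,h)-g(x^*,h)-\zeta(h)\cdot(x-x^*)$$

is nonnegative and Lipschitz in $x$ with constant $\Delta$.

For $y\in M$ the nonnegative numbers $P\zeta\cdot(y-x^*)$ and $PD(y,\cdot)$ add up to zero, so both vanish. By continuity and separability, $D(\cdot,h)$ vanishes on $M$ for $P$-almost every $h$. Consequently, for $x\in S$ with $\operatorname{dist}(x,M)\geqslant1/n$, the functions $d_x=D(x,\cdot)/\operatorname{dist}(x,M)$ satisfy, outside a single null set,

$$0\leqslant d_x\leqslant\Delta,\qquad|d_x-d_{x'}|\leqslant2\Delta n\|x-x'\|.$$

For a nonnegative function $d$ one has $\Pr\{P_nd\leqslant Pd-t\}\leqslant\exp\{-nt^2/(2Pd^2)\}$ (see [2, Chapter 2]). Since $Pd_x^2\leqslant\Delta Pd_x$, we obtain for $0<\varepsilon<1$ and $t>0$

$$\Pr\{P_nd_x\leqslant(1-\varepsilon)Pd_x-t\}\leqslant\exp(-2n\varepsilon t/\Delta).$$

Apply this on an $n^{-2}$-net of the points $x$ under consideration, with $O(n^{2m})$ elements. By the Borel–Cantelli lemma, almost surely for large $n$,

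$$P_nd_x\geqslant(1-\varepsilon)Pd_x-C_\varepsilon n^{-1}\log n\quad\text{for all such }x .$$

Now let $x=\hat x_n\in V$ and suppose that $\rho=\operatorname{dist}(x,M)\geqslant1/n$. Let $y$ be a nearest point of $M$ and $u=(x-y)/\rho$. Then $P\zeta\cdot u\geqslant0$ and $P\zeta\cdot u+Pd_x=(f(x)-f(y))/\rho\geqslant\alpha\rho$. Therefore

$$0\geqslant\frac{\psi_n(x)-\psi_n(y)}{\rho}=P_n\zeta\cdot u+P_nd_x\geqslant(1-\varepsilon)\alpha\rho-\|P_n\zeta-P\zeta\|-C_\varepsilon n^{-1}\log n .$$

The variance of $\zeta$ in every unit direction is at most $\Delta^2/4$. The classical LIL in $\mathbb R^m$ thus gives $\limsup(2n/\log\log n)^{1/2}\|P_n\zeta-P\zeta\|\leqslant\Delta$. Letting $\varepsilon\downarrow0$ proves (2.6).

(ii), (iii) We have $\phi_{x,y}(h)=\int_0^1G'(h-\chi_\tau;-Au)\,\mathrm d\tau$. Writing the bounded integrand in terms of its level sets, we get

$$k_n(\delta_n)\leqslant C\sup_B|P_n(B)-P(B)|,$$

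where $B$ ranges over the translates of the sets $\{t:G'(t;v)>\lambda\}$, $v\in\mathbb R^s$, $\lambda\in\mathbb R$. In case (ii) these form a semialgebraic family, by the Tarski–Seidenberg theorem.

In case (iii), note that $\{t:G'(t;v)>\lambda\}$ is stable under positive scaling and under addition of positive multiples of $v$. If $s=2$ and $v\ne0$, it meets each open half-plane bounded by $\mathbb Rv$ in a sector, and it meets $\mathbb Rv$ in an interval. It is therefore a Boolean combination of a bounded number of half-spaces. This is also clear if $s=1$ or $v=0$.

In both cases the sets $B$ belong to a semialgebraic family, which is a VC class [5, Chapter 5]. For such a class the expected supremum above is $O(n^{-1/2})$ [16, Chapter 19]. Hence $J_n=O(1)$ and Proposition 2.1 applies. □

For simple recourse with cost vectors $q^+,q^-$ we have $\Delta\leqslant\|A\|\,\|q^++q^-\|$. The constant which results from [12, Theorem 3.1] has the $\ell_1$ norm of $q^++q^-$ in place of the Euclidean norm.

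The following example shows that $\Delta/\alpha$ cannot be multiplied by a universal factor smaller than one, in either theorem. Let $m=s=1$ and $g(x,h)=|h-x|$, so that $\Delta=2$. Fix $\theta\in(0,\frac12)$, and put $S=[0,\theta]$ and $x_j=(1-\theta)\theta^j$. Take a Lipschitz distribution function $F$ of a law with bounded support, such that $F(0)=\frac12$ and

$$2F-1=(1+\theta)\theta^j\quad\text{on }[\theta^{j+1},x_j],\qquad j\geqslant1 .$$

Linear interpolation in the gaps provides one. On $(\theta^{j+1},\theta^j)$ the derivative $f'=2F-1$ is at least the slope of the chord of $x^2$. Thus $M=\{0\}$ and assumption A holds with $\alpha=1$.

Choose $n_j$ with $(2\log\log n_j/n_j)^{1/2}\sim(1+2\theta)\theta^j$, and let $F_n$ be the empirical distribution function. The classical LIL retains its constant along sequences with $n_{j+1}/n_j$ bounded [7]. Hence $\limsup\theta^{-j}(1-2F_{n_j}(0))=1+2\theta$ almost surely. By Chebyshev's inequality and the Borel–Cantelli lemma, $2\theta^{-j}(F_{n_j}(x_j)-F_{n_j}(0))\to1+\theta$. So infinitely often $2F_{n_j}(x_j)<1$, which forces $\hat x_{n_j}\geqslant x_j$. The left hand side of (2.6) is then at least $2(1-\theta)/(1+2\theta)$, and this tends to $\Delta/\alpha$ as $\theta\downarrow0$.

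## 3. Failure of the Law of Iterated Logarithm for densities of infinite entropy

In this section we show that the integrability condition and the rates in Theorem 2.1 are optimal. By Theorem 2.2 this requires a nonconvex $S$ and $s\geqslant3$. We take $m=s=3$.

The distribution will be carried by a sequence of small cubes, and the digits of one decision variable will switch a recourse cost on or off in each cube separately. Digits are also used to build convex counterexamples in [14], and the role of the sums $\sum p_i^{1/2}$ below is familiar from the Borisov–Durst theorem [6, Section 7.3]. The additional difficulty is to make a global minimizer use the switches. Ordinarily its position along $M$ is dictated by a much larger sampling error. We arrange that this error is a planar random walk, and wait until the walk returns near the origin.

For $\tau\in\{0,1\}^{\mathbb N}$ put $y(\tau)=\sum_{i\geqslant1}\tau_i10^{-i}$, and let $\mathcal C$ be the set of these numbers. Put $a_i=2\cdot10^{-i}$, and let $U\subset[0,1]$ be the closure of

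$$\{a_i+y(\tau)+b:\ i\geqslant1,\ \tau_i=1,\ |b|\leqslant10^{-i}/5\}.$$

Whenever $|a-a_i-y(\tau)|\leqslant10^{-i}/5$, we have

$$a\in U\ \text{ if }\tau_i=1,\qquad\operatorname{dist}(a,U)\geqslant10^{-i}/4\ \text{ if }\tau_i=0 .\tag{3.1}$$

Indeed, let $\tau_i=0$ and $\tau'_j=1$. The decimal digits of $a_i+y(\tau)$ and $a_j+y(\tau')$ belong to $\{0,1,2,3\}$ and first differ at a position $l\leqslant\min\{i,j\}$. These two numbers are therefore at least $\frac23\,10^{-l}$ apart, and $\frac23-\frac25>\frac14$.

Define

$$\Gamma=\operatorname{conv}\big(\{(2u,0,-u^2):|u|\leqslant3\}\cup\{(2u,1,-u^2):u\in U\}\big).\tag{3.2}$$

For $t_3>0$ and $|t_1/t_3|\leqslant3$, completing the square gives

$$G(t)=t_1^2/t_3+R(t),\qquad R(t)=\big[t_2-t_3\operatorname{dist}(t_1/t_3,U)^2\big]^+ .\tag{3.3}$$

Let $B_0=[0,1]\times[-2,-1]\times[1,2]$. For $i\geqslant1$ put $\mu_i=10^{-2i-2}$, and let $B_i$ be the cube with center $(a_i,\mu_i,1)$ and sides of length $2\cdot10^{-i}\mu_i$ parallel to the axes. These cubes are disjoint. Given probabilities $p_0\geqslant\frac12$ and $p_1,p_2,\ldots\geqslant0$ with sum one, let $P$ spread the mass $p_i$ uniformly over $B_i$. Its density $p$ has bounded support and satisfies

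$$\log^+p\leqslant35\,i\quad\text{on }B_i .\tag{3.4}$$

Write $x=(y,z,x_3)$, and let $Ax=(-y,-z,0)$ and $c=(0,0,1)$. For $(y,z)\in[0,1]^2$ and $h\in\bigcup B_i$, formula (3.3) applies to $t=h-Ax=(h_1+y,h_2+z,h_3)$. On $B_0$ we have $R(t)=0$. For $i\geqslant1$,

$$R(t)=\tau_i(h_2+z)\qquad\text{if }h\in B_i,\ \ |y-y(\tau)|\leqslant\mu_i,\ \ 0\leqslant z\leqslant\mu_i .\tag{3.5}$$

This follows from (3.1), because $|t_1/t_3-a_i-y(\tau)|\leqslant3\mu_i$ and $0<t_2\leqslant3\mu_i<t_310^{-2i}/16$.

Finally, put $v(y,z)=\mathbb E\,G(h_1+y,h_2+z,h_3)$ and $\rho(y,z)=(z^2+\operatorname{dist}(y,\mathcal C)^2)^{1/2}$, and let

$$S=\{(y,\,z,\,\rho(y,z)^2-v(y,z)):\ (y,z)\in[0,1]^2\}.$$

On $S$ we have $f=\rho^2$, so $M$ is the part of $S$ lying over $\mathcal C\times\{0\}$. Since $S$ is the graph of a Lipschitz function, $\rho\leqslant\operatorname{dist}(x,M)\leqslant C\rho$ on $S$. Hence assumption A holds with $V=\mathbb R^3$.

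**Proposition 3.1.** *Let $I_1<I_2<\cdots$ be positive integers and $N_j=10^{10I_j}$. Suppose that*

$$\sigma_j:=\sum_{i=1}^{I_j}p_i^{1/2}\to\infty\qquad\text{and}\qquad N_j^2\sum_{i>I_j}p_i\to0 .\tag{3.6}$$

*Then, with probability one, for infinitely many $j$ there is an $n\in[N_j,N_j^2]$ such that every minimizer $\hat x_n$ satisfies*

$$\operatorname{dist}(\hat x_n,M)\geqslant\sigma_j/(512\,n^{1/2}).\tag{3.7}$$

**Proof.** Let $n\in[N_j,N_j^2]$ and $I=I_j$. Limits are taken as $j\to\infty$, uniformly in such $n$. Sums over $i$ run from $1$ to $I$ unless indicated otherwise.

*Step 1. A typical event.* Define

$$Y_i=n(P_n-P)(B_i),\qquad Z_i=\sum_{l\leqslant n:\ h^l\in B_i}(h_2^l-\mu_i),\qquad X_i=\mu_iY_i+Z_i,$$

$$T=\sum|Y_i|,\qquad H=\Big|\sum Y_i\Big|+\sum|Z_i|/\mu_i .$$

If $np_i\geqslant2$, then $\mathbb EY_i^2\geqslant np_i/2\geqslant1$ and $\mathbb EY_i^4\leqslant4(\mathbb EY_i^2)^2$. Hölder's inequality then gives $\mathbb E|Y_i|\geqslant(np_i)^{1/2}/3$. If $np_i<2$, the last quantity is less than one. Moreover, changing one observation changes $T$ by at most $2$, so the Efron–Stein inequality [2, Section 3.1] bounds its variance. Altogether,

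$$\tfrac13n^{1/2}\sum p_i^{1/2}-I\leqslant\mathbb ET\leqslant(nI)^{1/2},\qquad\operatorname{Var}T\leqslant2n .\tag{3.8}$$

Since $Z_i$ is centered and $|h_2-\mu_i|\leqslant10^{-i}\mu_i$ on $B_i$, we also have $\mathbb EH\leqslant n^{1/2}$.

Let $\Omega_n$ be the event that none of $h^1,\dots,h^n$ lies in $\bigcup_{i>I}B_i$ and that

$$n^{1/2}\sigma_j/4\leqslant T\leqslant n\mu_I,\qquad H\leqslant T/4 .$$

The choice of $N_j$ ensures that $I/n^{1/2}\to0$ and $(nI)^{1/2}/(n\mu_I)\to0$. By (3.6), (3.8) and the inequalities of Markov and Chebyshev, $\Pr(\Omega_n)\to1$.

*Step 2. Location of the minimizers.* Put $\xi(h)=(h_1/h_3,\,1/h_3)$, and consider the planar random walk $\Xi_n=n(P_n-P)\xi$ and the square $Q=[-1,1]^2$. We show that, for large $j$, (3.7) holds on the event

$$E_n=\Omega_n\cap\{\Xi_n\in Q\}.$$

Let $x\in S$ satisfy $\rho\leqslant\mu_I$, and let $y(\tau)$ be a point of $\mathcal C$ nearest to $y$. The term $t_1^2/t_3$ of (3.3) contributes $b+(2y,y^2)\cdot\Xi_n$ to $n\delta_n(x)$, where $b$ does not depend on $x$. By (3.5), the term $R$ contributes $\tau_i(X_i+zY_i)$ from each cube $B_i$ with $1\leqslant i\leqslant I$. Its contribution from the cubes with $i>I$ is at most $2n\sum_{i>I}p_i\leqslant1$ in absolute value. Thus on $E_n$

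$$\Big|\,n\psi_n(x)-b-n\rho^2-\sum\tau_i(X_i+zY_i)\Big|\leqslant4 .\tag{3.9}$$

With $b'=b-\sum X_i^-$, it follows that

$$n\psi_n(x)\geqslant b'-\rho T-4\qquad\text{whenever }\rho\leqslant\mu_I .\tag{3.10}$$

Now let $\tau_i^*=1$ if $i\leqslant I$ and $X_i<0$, and let $\tau_i^*=0$ otherwise. For $i\leqslant I$ we have $-\tau_i^*Y_i=Y_i^-$ unless $X_i<0<Y_i$ or $Y_i<0\leqslant X_i$. In those two cases $-\tau_i^*Y_i=Y_i^--|Y_i|$ and $|Y_i|\leqslant|Z_i|/\mu_i$. Since $\sum Y_i^-=\frac12(T-\sum Y_i)$, we obtain

$$-\sum\tau_i^*Y_i\geqslant T/2-H\geqslant T/4 .$$

Consider the point of $S$ with $y=y(\tau^*)$ and $z=T/(8n)\leqslant\mu_I$. By (3.9), the value of $n\psi_n$ there is at most $b'-T^2/(64n)+4$.

Comparing with (3.10), we see that every minimizer satisfies either $\rho>\mu_I\geqslant T/n$ or $\rho T\geqslant T^2/(64n)-8$. Since $T^2/n\geqslant\sigma_j^2/16\to\infty$, in both cases $\rho\geqslant T/(128n)$ for large $j$. This gives (3.7).

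*Step 3. Returns of the walk.* We use Stone's local limit theorem [13] in the following form. Let $\Sigma_n$ be a sum of $n$ independent copies of a bounded, centered planar random vector which has a density. Let $\mathfrak n$ be the centered normal density with the covariance of that vector, and let $Q'$ be a square with sides parallel to the axes. Then

$$n\Pr\{\Sigma_n\in a+Q'\}-\operatorname{area}(Q')\,\mathfrak n(a/n^{1/2})\to0\quad\text{uniformly in }a\in\mathbb R^2 .$$

The vector $\xi$ is bounded and has a density, both under $P$ and under the uniform law on $B_0$. In particular $n\Pr\{\Xi_n\in Q\}$ has a positive limit, and $\Pr\{\Xi_l\in2Q\}\leqslant C/l$ for all $l\geqslant1$.

Condition on the set of indices $l\leqslant n$ with $h^l\in B_0$ and on the values of the other observations up to time $n$. This determines whether $\Omega_n$ occurs. By Hoeffding's inequality there are at least $n/4$ such indices, except with probability at most $e^{-n/8}$. The corresponding observations are conditionally independent and uniform on $B_0$. When there are at least $n/4$ of them, the local limit theorem bounds the conditional probability of $\{\Xi_n\in Q\}$ by $C/n$. Therefore

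$$\Pr(\{\Xi_n\in Q\}\setminus\Omega_n)\leqslant Cn^{-1}(1-\Pr(\Omega_n))+e^{-n/8}=o(1/n).$$

It follows that $\Pr(E_n)\geqslant c_0/n$ for some $c_0>0$ and all large $j$.

Let $\nu_j$ be the number of $n\in[N_j,N_j^2]$ for which $E_n$ occurs. After the first such time, $E_n$ can occur again only when the increment of the walk since that time belongs to $2Q$. By the strong Markov property,

$$c_0\log N_j\leqslant\mathbb E\nu_j\leqslant\Pr\{\nu_j\geqslant1\}\Big(1+\sum_{l=1}^{N_j^2}C/l\Big).$$

Hence $\liminf\Pr\{\nu_j\geqslant1\}>0$, and with positive probability $\nu_j\geqslant1$ for infinitely many $j$. By Step 2, the event described in the proposition has positive probability. It is invariant under finite permutations of the sample, so the Hewitt–Savage zero–one law shows that its probability is one. □

It remains to choose the probabilities $p_i$.

**Theorem 3.1.** *Let $m=s=3$, let $\Gamma$ be given by (3.2), and let $A$ and $c$ be as above. In each of the following cases there are a density $p$ with bounded support and a compact set $S$ which satisfy assumption A and have the stated properties.*

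(i) *Given a nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(u)/u\to0$ as $u\to\infty$, we have $\int p\,\varphi(\log^+p)<\infty$ and, with probability one,*

$$\limsup_{n\to\infty}\,(n/\log\log n)^{1/2}\operatorname{dist}(\hat x_n,M)=\infty .$$

(ii) *Given $\beta\in[0,1)$ and positive numbers $b_n=o((\log n)^{(1-\beta)/2})$, we have $\int p(\log^+p)^\beta<\infty$ and, with probability one,*

$$\limsup_{n\to\infty}\,n^{1/2}b_n^{-1}\operatorname{dist}(\hat x_n,M)=\infty .$$

**Proof.** We choose the $I_j$ inductively, starting from $I_0=0$ and $N_0=1$. For $i\geqslant1$ the numbers $p_i$ will vanish outside a sequence of blocks. The $j$th block will lie in $(I_{j-1},I_j]$ and have total mass at most $\lambda_j=2^{-j-1}N_{j-1}^{-2}$. This ensures $p_0\geqslant\frac12$ and the second condition in (3.6).

(i) Let $I_j$ be a large perfect square with $I_j^{1/2}>I_{j-1}$, and put

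$$p_i=\frac{j}{i^2\log I_j},\qquad I_j^{1/2}<i\leqslant I_j .$$

The sum of $1/i$ over this block lies between $\frac13\log I_j$ and $\frac12\log I_j$. Hence $\sum ip_i\leqslant j$ over the block, its mass is at most $jI_j^{-1/2}$, and

$$\sigma_j\geqslant\tfrac13(j\log I_j)^{1/2}.$$

Take $I_j$ so large that the mass is at most $\lambda_j$ and that $\varphi(35i)\leqslant2^{-j}i/j$ throughout the block. By (3.4), $\int p\,\varphi(\log^+p)\leqslant\varphi(0)+1$.

For $n\in[N_j,N_j^2]$ we have $\log\log n\sim\log I_j$. At the sample sizes supplied by Proposition 3.1, the normalized distance is therefore at least $j^{1/2}/C$.

(ii) Let $I_j$ be even with $I_j/2>I_{j-1}$, and put $p_i=\lambda_jI_j^{-1-\beta}$ for $I_j/2<i\leqslant I_j$. Then $\sum i^\beta p_i\leqslant\lambda_j$ over the block. This bounds its mass and, by (3.4), gives the required integrability. Moreover,

$$\sigma_j\geqslant\tfrac12\lambda_j^{1/2}I_j^{(1-\beta)/2}.$$

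The number $\lambda_j$ does not depend on $I_j$, and $\log n\leqslant50I_j$ on $[N_j,N_j^2]$. We can therefore take $I_j$ so large that $\sigma_j\geqslant j\max\{1,b_n\}$ for all $n$ in this interval. Proposition 3.1 completes the proof. □

Note that part (ii) with $\beta=0$ also shows that the rate in Theorem 2.1(iii) cannot be replaced by one of smaller order.

We close with two remarks. First, the truncation in (2.2) is indispensable. In the construction above take $p_i$ proportional to $i^{-2}(\log(i+1))^{-3/2}$ for $i\geqslant1$. The entropy is finite by (3.4), so the solutions satisfy (2.6). On the other hand, by (3.5) and bounded convergence, the right derivative of $n\delta_n$ with respect to $z$ at $(y(\tau),0)$ equals $\sum_{i\geqslant1}\tau_iY_i$. Hence $k(\delta_n)\geqslant T/(Cn)$ for every $I$. The estimates (3.8) hold for all $n$ and $I$, and with $I=\lfloor n^{1/4}\rfloor$ they give

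$$\Pr\{k(\delta_n)\geqslant C^{-1}n^{-1/2}(\log n)^{1/4}\}\to1 .$$

Thus neither $k(\delta_n)$ nor the larger gradient bound $\kappa(\delta_n)$ of [12] satisfies the LIL in this example.

Second, Theorem 3.1 shows that finite entropy is sharp among integrability conditions on the density. It does not say that every distribution of infinite entropy admits a counterexample. Also, the large errors in our examples are exhibited only at exceptional sample sizes. We leave open whether $n^{1/2}\operatorname{dist}(\hat x_n,M)$ is bounded in probability whenever assumption A holds and $P$ has a density.
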